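# The cost of self-adaptive step sizes for the last iterate of the golden ratio method

Claude

*Autonomous unpublished manuscript*

**Abstract** We show that choosing the step sizes of the golden ratio method from observed Lipschitz estimates can slow down its last iterate by a power of the iteration number. Consider solvable monotone equilibrium problems in Hilbert space, with a Lipschitz-type bifunction that is convex and lower semicontinuous in its second argument. For every admissible choice of parameters in the self-adaptive algorithm of Yang and Liu, we prove a polynomial rate for the residual of the last iterate. For a fixed averaging parameter, the worst-case exponent is $\frac12-\Theta(\nu)$, where $\nu$ is the tolerance of the step size test. The loss occurs already for monotone Lipschitz equations in $\ell^2$. It persists if the difference quotients of all pairs of iterates are tested and, for suitable starting data, under standard rules that let the step size increase. For unconstrained monotone Lipschitz equations, we then give a rule based on second differences that restores the rate $O(n^{-1/2})$, with one operator evaluation per iteration and no knowledge of the Lipschitz constant.

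**Keywords** Equilibrium problem · Golden ratio method · Self-adaptive step size · Last iterate · Variational inequality

**Mathematics Subject Classification** 65K15 · 65J15 · 90C33 · 47H05

## 1 Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $f:C\times C\to\mathbb R$. We study the equilibrium problem of finding $x^*\in C$ with
$$f(x^*,y)\ge0\quad\forall y\in C,\tag{1}$$
and write $EP(f)$ for the set of its solutions. Variational inequalities, saddle point problems and Nash games can all be put in this form [1]. The extragradient method for (1) solves two strongly convex programs per iteration [2]. The golden ratio method of Malitsky [3], carried over to (1) in [4], solves only one:
$$x_n=(1-\delta)y_n+\delta x_{n-1},\qquad y_{n+1}=\operatorname*{argmin}_{y\in C}\Big\{\lambda_nf(y_n,y)+\tfrac12\|x_n-y\|^2\Big\}.\tag{2}$$
A constant step size must be chosen from the Lipschitz-type constants of $f$. Yang and Liu [5] removed this requirement by monitoring
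$$\Gamma_n=f(y_{n-1},y_{n+1})-f(y_{n-1},y_n)-f(y_n,y_{n+1})$$
and setting, for a tolerance $\nu>0$,
$$\lambda_{n+1}=\begin{cases}\min\Big\{\lambda_n,\ \dfrac{\nu(\|y_n-y_{n-1}\|^2+\|y_{n+1}-y_n\|^2)}{4\delta\,\Gamma_n}\Big\},&\Gamma_n>0,\\ \lambda_n,&\text{otherwise.}\end{cases}\tag{3}$$
They proved convergence, without a rate. Related rules appear in [3,6–8].

Does one pay for not knowing the constants? For averaged iterates of monotone variational inequalities the cost is at most a constant factor [7]. The method, however, returns its last iterate. With a known Lipschitz constant, the last iterates of the extragradient and optimistic gradient methods have residual $O(n^{-1/2})$ [9–11], and this order is tight for the extragradient method [12]. The optimistic gradient method is the unconstrained constant-step case of (2) with $\delta=\frac12$, see [7]. Shen and Kılınç-Karzan [13] recently showed that a self-adaptive extragradient method, with two evaluations per iteration, keeps this order. For the golden ratio method on monotone problems, the published rates known to us concern averages or the best iterate, or require an additional error bound or strong pseudomonotonicity; see [8] and its references.

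In this work we show that with one evaluation per iteration there is a polynomial cost, we determine its order, and we show how to avoid it for equations.

1. On solvable monotone Lipschitz-type problems (conditions (C1)–(C4) below), and for all parameters allowed in [5], the last iterate of (2)–(3) converges with every exponent below the positive number
$$\frac12-\frac{\nu(1-\delta)^2}{2\delta(3\delta-1)}.$$
The bound is nonasymptotic and independent of the dimension (Theorem 3.1).
2. On a monotone Lipschitz equation in $\ell^2$, the exponent is at most $\frac12-c(\delta)\nu$ with $c(\delta)>0$ (Corollary 4.1). Testing the difference quotients of all pairs of iterates does not remove the loss (Theorem 4.1). With freely chosen starting data, the increasing step sizes of [3,7,8] also suffer a polynomial loss (Theorem 4.2 and Remark 4.2).
3. For unconstrained monotone Lipschitz equations, a test involving second differences restores the exponent $\frac12$ for every $\delta\in(\frac13,1)$ (Theorem 5.1).

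The proof of the upper bound compares the iterates with a moving reference point, an idea used by Zamani and Glineur [14] for the subgradient method. Attia et al. [15] used it to obtain an exponent depending on the step size for stochastic gradient descent. These arguments rely on an objective function. In its place we use Whittaker's smoothing [16], whose symmetry fits the monotonicity of $f$. The lower bound uses Kirszbraun's theorem to interpolate operators, as in [17]. It was also observed in [17] that pairwise inequalities do not characterize the data of a monotone Lipschitz operator, and stronger conditions are studied in [18]. Our results show that this gap affects the rate of a self-adaptive method.

Section 2 collects the tools. Section 3 proves the upper bound and Sect. 4 the lower bounds. Section 5 presents the new step size.

## 2 Preliminaries

We use the following conditions.

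- (C1) $f(x,x)=0$ and $f(x,y)+f(y,x)\le0$ for all $x,y\in C$.
- (C2) There is $c>0$ such that $f(x,y)+f(y,z)\ge f(x,z)-c\|x-y\|^2-c\|y-z\|^2$ for all $x,y,z\in C$.
- (C3) $f(x,\cdot)$ is convex and lower semicontinuous on $C$ for every $x\in C$.
- (C4) $EP(f)\ne\emptyset$.

For convex lower semicontinuous $g:C\to\mathbb R$, let $\operatorname{prox}_{\lambda g}(x)$ be the minimizer of $\lambda g(y)+\frac12\|x-y\|^2$ over $C$. We measure accuracy by the residual
$$\operatorname{res}(x)=\|x-\operatorname{prox}_{\lambda_1f(x,\cdot)}(x)\|/\lambda_1,$$
which vanishes exactly on $EP(f)$. If $C=H$ and $f(x,y)=\langle F(x),y-x\rangle$, then $\operatorname{res}(x)=\|F(x)\|$.

**Lemma 2.1** [19] *If $p=\operatorname{prox}_{\lambda g}(x)$, then $\lambda(g(u)-g(p))\ge\langle x-p,u-p\rangle$ for all $u\in C$.*

**Lemma 2.2** *Assume (C1) and (C3). Let $y_2,\dots,y_n\in C$, and let $W_2,\dots,W_n$ and $a_3,\dots,a_n$ be positive. There are points $u_2,\dots,u_n$ in the convex hull of the $y_k$ such that, with $J_k=a_k(u_k-u_{k-1})$ and $J_2=J_{n+1}=0$,*
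$$W_k(y_k-u_k)=J_k-J_{k+1}\quad(2\le k\le n),\qquad\sum_{k=2}^nW_kf(y_k,u_k)\le0.$$

*Proof* The equations read $(W+\Lambda)u=Wy$, where $W$ is diagonal and $\Lambda$ is the Laplacian of a path with edge weights $a_k$. The matrix $W+\Lambda$ is symmetric and strictly diagonally dominant, with positive diagonal and nonpositive off-diagonal entries. Hence its inverse $B$ is symmetric and entrywise nonnegative.

The numbers $\pi_{kj}=W_kB_{kj}W_j\ge0$ are symmetric. Since $\Lambda\mathbf 1=0$, they satisfy $\sum_j\pi_{kj}=W_k$. Moreover $W_ku_k=\sum_j\pi_{kj}y_j$. By convexity and monotonicity,
$$\sum_kW_kf(y_k,u_k)\le\sum_{k,j}\pi_{kj}f(y_k,y_j)=\tfrac12\sum_{k,j}\pi_{kj}\big(f(y_k,y_j)+f(y_j,y_k)\big)\le0.\qquad\square$$

**Lemma 2.3** *Let $y_n\to0$ and $G_n\to0$ in $H$, and suppose that*
$$\langle G_n-G_m,y_n-y_m\rangle\ge\tfrac1{24}\|G_n-G_m\|^2\quad\forall n,m.\tag{4}$$
*Then there is a monotone $24$-Lipschitz mapping $G:H\to H$ with $G(y_n)=G_n$ and $G(0)=0$.*

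*Proof* By (4), the assignment $y_n\mapsto y_n-G_n/12$ is nonexpansive. By Kirszbraun's theorem [19], it extends to a nonexpansive mapping $N:H\to H$. Take $G=12(I-N)$. Continuity gives $G(0)=0$. □

For the iteration (2) we write
$$\beta=\frac{\delta}{1-\delta},\quad b=2\beta-1,\quad h_n=(1-\delta)\lambda_n,\quad s_n=x_{n+1}-x_n,\quad\Delta_n=y_{n+1}-y_n.$$
For $n\ge1$ and $u\in H$, the first equation in (2) gives
$$y_n=x_n+\beta s_{n-1},\qquad y_{n+1}=x_n+(1+\beta)s_n,\qquad\Delta_n=(1+\beta)s_n-\beta s_{n-1},\tag{5}$$
$$2\langle s_n,y_n-u\rangle=\|x_{n+1}-u\|^2-\|x_n-u\|^2-\|s_n\|^2+2\beta\langle s_n,s_{n-1}\rangle.\tag{6}$$

## 3 The algorithm and its rate of convergence

**Algorithm 3.1** (Yang and Liu [5])

(Step 0) Take $\lambda_1>0$, $x_0,y_0,y_1\in C$, $\delta\in(0,1)$ and $\nu>0$ with
$$(2-\nu)\,\delta(1+\delta)>1.\tag{7}$$

(Step 1) For $n=1,2,\dots$, compute $x_n$ and $y_{n+1}$ by (2).

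(Step 2) Compute $\lambda_{n+1}$ by (3) and go back to Step 1 with $n+1$.

*Remark 3.1* In [5], $\nu=\alpha\mu\theta$ with $\alpha,\mu\in(0,1)$ and $\theta\in(0,1]$, and the condition on $\delta$ is $\delta(1+\delta)>\frac{\alpha}{2-\theta}+1-\alpha$. The right side exceeds $\frac1{2-\nu}$, so (7) covers all those parameters. We omit the stopping test, since the iterates remain constant once it is met.

Condition (7) implies $\delta>\frac13$, that is, $b>0$. Put
$$\gamma_*=1-\frac{\nu}{\beta b}=1-\frac{\nu(1-\delta)^2}{\delta(3\delta-1)},\qquad N_k^2=\|s_k\|^2+\|s_{k-1}\|^2+\|s_{k-2}\|^2.$$
In this section, the constants in $O(\cdot)$ and $\asymp$ depend only on $\delta$ and $\nu$. The constants in $\lesssim$, and the generic constant $K$, may also depend on $\lambda_1c$ and on the exponent $\gamma$ of Theorem 3.1.

**Lemma 3.1** *Assume (C1)–(C3). The sequence $\{\lambda_n\}$ is nonincreasing and $\lambda_1\lesssim\lambda_n$. For $n\ge2$ and $u\in C$,*
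$$h_nf(y_n,u)\ge\langle s_n,y_n-u\rangle-\varepsilon_n,\qquad\varepsilon_n:=h_n\Gamma_n-\Big\langle s_n-\frac{h_n}{h_{n-1}}s_{n-1},\Delta_n\Big\rangle,\tag{8}$$
$$\|s_n\|\lesssim\|s_{n-1}\|+\|s_{n-2}\|.\tag{9}$$

*Proof* By (C2), $\Gamma_n\le c(\|\Delta_n\|^2+\|\Delta_{n-1}\|^2)$. Hence $\lambda_n\ge\min\{\lambda_1,\nu/(4\delta c)\}$. By Lemma 2.1 and (5),
$$h_n\big(f(y_n,u)-f(y_n,y_{n+1})\big)\ge\langle s_n,y_{n+1}-u\rangle\quad\forall u\in C.\tag{10}$$
At index $n-1$ with $u=y_{n+1}$, this gives
$$f(y_n,y_{n+1})\ge-\langle s_{n-1},\Delta_n\rangle/h_{n-1}-\Gamma_n.$$
Inserting this into (10) proves (8).

Let $t=1/(1+2\lambda_1c)$ and $z=y_n+t\Delta_n\in C$. Convexity, (C2) and (10) at index $n-1$ yield
$$tf(y_n,y_{n+1})\ge f(y_n,z)\ge-\frac t{h_{n-1}}\langle s_{n-1},\Delta_n\rangle-c\|\Delta_{n-1}\|^2-ct^2\|\Delta_n\|^2.$$
On the other hand, (10) with $u=y_n$ gives
$$-h_nf(y_n,y_{n+1})\ge\langle s_n,\Delta_n\rangle=(1-\delta)\|\Delta_n\|^2+\delta\langle s_{n-1},\Delta_n\rangle.$$
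Combining the two, we get
$$\|\Delta_n\|^2\le(1+\beta)\|s_{n-1}\|\|\Delta_n\|+\lambda_1c\big(\|\Delta_{n-1}\|^2/t+t\|\Delta_n\|^2\big).$$
Since $\lambda_1ct\le\frac12$, this and (5) imply (9). □

**Lemma 3.2** *Assume (C1)–(C3). Then $0<\gamma_*<1$. There are reals $\theta_0,\theta_1,\theta_2$ with sum one, depending only on $\delta,\nu$, and numbers $e_k,E_k,Q_k$ $(k\ge2)$ with the following properties.*

(i) *$e_k\asymp\|s_{k-1}\|^2+\|s_{k-2}\|^2$ and $E_k\asymp N_k^2$. Moreover $E_k\ge\gamma_*b\|\bar s_k\|^2$, where $\bar s_k=\theta_0s_k+\theta_1s_{k-1}+\theta_2s_{k-2}$.*

(ii) *For all $u\in C$,*
$$\|x_{k+1}-u\|^2-\|x_k-u\|^2+e_{k+1}-e_k+Q_k\le2h_kf(y_k,u).\tag{11}$$

(iii) *Always $Q_k\ge-Ke_k$. If $\lambda_{k-1}\le(1+\eta)\lambda_{k+1}$ with $0<\eta\le1$, then $Q_k\ge E_k-O(\eta N_k^2)$.*

*Proof* Consider the quadratic form
$$D(s,t)=(1+2\beta)\|s\|^2-2(1+\beta)\langle s,t\rangle+2\beta\|t\|^2-\frac\nu\beta\|(1+\beta)s-\beta t\|^2.$$
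Its $2\times2$ coefficient matrix has second diagonal entry $\beta(2-\nu)>0$ and determinant $(1+\beta)^2[(2-\nu)\delta(1+\delta)-1]>0$. So $D$ is positive definite. As $D(s,s)=\gamma_*b\|s\|^2$, we get $\gamma_*>0$.

For small $a=a(\delta,\nu)>0$, set
$$e_k=\frac\nu{2\beta}\|\Delta_{k-1}\|^2+2a\|s_{k-1}\|^2+a\|s_{k-2}\|^2,$$
$$E_k=D(s_k,s_{k-1})-2a\|s_k\|^2+a\|s_{k-1}\|^2+a\|s_{k-2}\|^2.$$
The $3\times3$ coefficient matrix $E$ of $E_k$ is positive definite, and $\mathbf 1^TE\mathbf 1=\gamma_*b$. Let $\theta=E\mathbf 1/(\gamma_*b)$. By the Cauchy–Schwarz inequality, $E-\gamma_*b\,\theta\theta^T$ is positive semidefinite. This proves (i).

By (6) and (8), inequality (11) holds with
$$Q_k=-\|s_k\|^2+2\beta\langle s_k,s_{k-1}\rangle-2\varepsilon_k-e_{k+1}+e_k.$$
The first claim in (iii) follows from (C2) and (9). For the second, (3) gives
$$2h_k\Gamma_k\le\frac{h_k}{h_{k+1}}\,\frac\nu{2\beta}\big(\|\Delta_k\|^2+\|\Delta_{k-1}\|^2\big).$$
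Insert this into $Q_k$ and replace the ratios $h_k/h_{k+1}$ and $h_k/h_{k-1}$ by $1$, at a cost $O(\eta N_k^2)$. By (5), the resulting expression is exactly $E_k$. □

**Theorem 3.1** *Assume (C1)–(C4), let $x^*\in EP(f)$, and put $R=\|x_0-x^*\|+\|y_1-x^*\|+\|y_2-x^*\|$. For every $\gamma\in(0,\gamma_*)$ there is a constant $K$, depending only on $\delta,\nu,\gamma$ and $\lambda_1c$, such that Algorithm 3.1 satisfies*
$$\operatorname{res}(y_n)\le\frac{KR}{\lambda_1}\,n^{-\gamma/2}\quad\forall n\ge2.$$

*Proof* We shall choose a small $\eta$ and a large $m_0$, depending only on $\delta,\nu,\gamma$, and afterwards a large $\Theta$.

Let $\bar h_k$ be the least number of the form $h_1(1+\eta)^{-i}$, $i=0,1,\dots$, that is at least $h_k$. Put $\vartheta_k=h_k/\bar h_k\in[(1+\eta)^{-1},1]$. Call $k\ge2$ *regular* if $\bar h_{k-1}=\bar h_{k+1}$, and *exceptional* otherwise. By Lemma 3.1, there are at most $K$ exceptional indices.

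*Boundedness.* For small $\eta$, we have $Q_k\ge0$ at regular indices. Since $f(y_k,x^*)\le0$, (11) shows that $\|x_k-x^*\|^2+e_k$ does not increase at regular indices. At exceptional ones it grows by at most a factor $K$. Hence
$$\|x_k-x^*\|^2+\|y_k-x^*\|^2+e_k\lesssim R^2\quad\forall k\ge2.\tag{12}$$

*The reference points.* Fix $n\ge2$. For $1\le k\le n$, let
$$m_k=n-k+m_0,\qquad w_k=\Theta^{-i(k)}m_k^{-\gamma},$$
where $i(k)$ counts the exceptional indices up to $k$. Put $\chi=\gamma_*/b$ and $\tau=(\gamma_*-\chi)/2$, so that
$$\chi+2\tau=\gamma_*,\qquad\beta\chi+\tau=\gamma_*.\tag{13}$$
Apply Lemma 2.2 with $W_k=w_kh_k$ and $a_k=w_{k-1}\bar h_{k-1}m_{k-1}/(\chi\vartheta_k)$. Set
$$u_1=u_2,\qquad z_k=y_k-u_k,\qquad p_k=J_k/(w_{k-1}\bar h_{k-1}m_{k-1}).$$
Then $p_2=p_{n+1}=0$, and for $2\le k\le n$,
$$u_k-u_{k-1}=\chi\vartheta_kp_k,\qquad p_{k+1}=\frac{w_{k-1}\bar h_{k-1}m_{k-1}}{w_k\bar h_km_k}\,p_k-\frac{\vartheta_k}{m_k}z_k.\tag{14}$$
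Let $Z_k$ be $w_k$ times the left side of (11) at $u=u_k$. Lemma 2.2 gives
$$\sum_{k=2}^nZ_k\le0.\tag{15}$$

*The potential.* Define
$$\ell_k=\gamma_*(\theta_0x_k+\theta_1x_{k-1}+\theta_2x_{k-2})-\beta\chi x_{k-1}-\tau x_k.$$
By (13) its coefficients sum to zero, so $\|\ell_k\|^2=O(e_k)$. Also
$$\ell_{k+1}-\ell_k+\beta\chi s_{k-1}+\tau s_k=\gamma_*\bar s_k.\tag{16}$$
For $2\le k\le n+1$, let
$$P_k=w_{k-1}\Big[\|x_k-u_{k-1}\|^2+e_k-\chi m_{k-1}\|p_k\|^2+2\langle p_k,\tau(x_k-u_{k-1})+\ell_k\rangle\Big].$$
We claim that $T_k:=(Z_k+P_k-P_{k+1})/w_k\ge0$ for $2\le k\le n$.

Fix $k$, and drop the index from $m_k,p_k,z_k,\vartheta_k$. Put
$$\xi=x_k-u_k=z-\beta s_{k-1},\qquad r=\Big(\frac m{m+1}\Big)^{\gamma},\qquad r'=\Big(\frac{m+1}m\Big)^{1-\gamma}.$$
Then $x_k-u_{k-1}=\xi+\chi\vartheta p$, and
$$T_k=Q_k-e_k-\|\xi\|^2+\chi m\|p_{k+1}\|^2-2\langle p_{k+1},\tau(\xi+s_k)+\ell_{k+1}\rangle+P_k/w_k.\tag{17}$$

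*Regular indices.* Here $w_{k-1}=rw_k$ and $p_{k+1}=r'p-\vartheta z/m$. Let
$$U^2=N_k^2+\|p\|^2+\|z\|^2/m,$$
and let $\approx$ mean equality up to $O((\eta+m^{-1/2})U^2)$. We have
$$r=1-\frac\gamma m+O(m^{-2}),\qquad r'=1+\frac{1-\gamma}m+O(m^{-2}),\qquad\vartheta=1+O(\eta).$$
By (17), $T_k$ is the sum of $Q_k-(1-r)e_k\approx Q_k$ and the following three expressions:
$$r\|\xi+\chi\vartheta p\|^2-\|\xi\|^2\approx-\frac\gamma m\|z\|^2+2\chi\vartheta\langle z,p\rangle-2\beta\chi\langle p,s_{k-1}\rangle+\chi^2\|p\|^2,$$
$$\chi m\big(\|p_{k+1}\|^2-r'\|p\|^2\big)\approx\frac\chi m\|z\|^2-2\chi\vartheta\langle z,p\rangle+\chi(1-\gamma)\|p\|^2,$$
$$\begin{aligned}&2r\langle p,\tau(\xi+\chi\vartheta p)+\ell_k\rangle-2\langle p_{k+1},\tau(\xi+s_k)+\ell_{k+1}\rangle\\&\qquad\approx\frac{2\tau}m\|z\|^2+2\tau\chi\|p\|^2-2\langle p,\tau s_k+\ell_{k+1}-\ell_k\rangle.\end{aligned}$$
The terms in $\langle z,p\rangle$ cancel exactly. Put $\omega=\gamma_*-\gamma>0$. By (13), (16) and Lemma 3.2(iii),
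$$T_k\ge E_k+\frac\omega m\|z\|^2+\chi(1+\omega)\|p\|^2-2\gamma_*\langle p,\bar s_k\rangle-O\big((\eta+m^{-1/2})U^2\big).$$
Since $\gamma_*^2/\chi=\gamma_*b$, Young's inequality and Lemma 3.2(i) give
$$2\gamma_*\langle p,\bar s_k\rangle\le\chi(1+\omega/2)\|p\|^2+\frac{E_k}{1+\omega/2}.$$
So the first four terms are at least a positive multiple of $U^2$, with a factor depending only on $\delta,\nu,\gamma$. Therefore $T_k\ge0$ when $\eta$ is small and $m_0$ is large.

*Exceptional indices.* Let $\Omega=\|x_k-u_{k-1}\|^2+e_k$. In this paragraph the constants are independent of $\Theta$ and $m$. Now $w_{k-1}=r\Theta w_k$ with $\frac12\le r\le1$, so Young's inequality gives
$$P_k/w_k\ge\tfrac14\Theta\Omega-K\Theta m\|p\|^2.$$
We have $\|\xi\|^2+\|z\|^2\lesssim\Omega+\|p\|^2$. By (9) and Lemma 3.2, each of $\|s_k\|^2$, $\|\ell_{k+1}\|^2$ and $-Q_k$ is at most $Ke_k$. Thus (17) yields
$$T_k\ge\big(\tfrac14\Theta-K\big)\Omega+\tfrac12\chi m\|p_{k+1}\|^2-K\Theta m\|p\|^2.$$
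The coefficient of $p_k$ in (14) is at least $\Theta$, so $\Theta\|p\|\le\|p_{k+1}\|+\|z\|/m$. For large $\Theta$ this implies
$$\Theta^2\|p\|^2\lesssim\|p_{k+1}\|^2+\Omega/m^2.$$
Hence $K\Theta m\|p\|^2\lesssim(m\|p_{k+1}\|^2+\Omega)/\Theta$. So $T_k\ge0$ for a sufficiently large $\Theta$, depending only on $\delta,\nu,\gamma,\lambda_1c$.

*Conclusion.* The claim and (15) give $P_{n+1}\le P_2$. Recall that $p_2=p_{n+1}=0$ and that $u_2$ is a convex combination of the $y_k$. By (12),
$$e_{n+1}\le\frac{w_1}{w_n}\big(\|x_2-u_2\|^2+e_2\big)\lesssim R^2n^{-\gamma}.$$
Finally, let $v=\operatorname{prox}_{\lambda_1f(y_n,\cdot)}(y_n)$. Lemma 2.1 and (8) give
$$\|y_n-v\|^2\le-\lambda_1f(y_n,v)\le\frac{\lambda_1}{h_n}\big(\|s_n\|\|y_n-v\|+\varepsilon_n\big).$$
As $\varepsilon_n\lesssim e_n+e_{n+1}$, we obtain $\|y_n-v\|^2\lesssim e_n+e_{n+1}\lesssim R^2n^{-\gamma}$. □

For the two parameter choices in the experiments of [5], Theorem 3.1 gives the rates $O(n^{-0.36})$ and $O(n^{-0.24})$.

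*Remark 3.2* No uniform rate holds under pseudomonotonicity alone. Take $C=[0,1]$ and the pseudomonotone $1$-Lipschitz mapping $F(t)=\min\{t,1+\epsilon-t\}$, where $0<\epsilon\le1$. Start at $x_0=y_0=y_1=1$ with $\lambda_1\le\frac18$ and parameters as in [5]. The iterates tend to $0$ by [5, Theorem 4.1], and their increments are at most $\frac14$. So they visit $[\frac14,\frac12]$, where the residual is at least $\frac14$. The time of the first visit tends to infinity as $\epsilon\to0$.

## 4 The case of variational inequalities

We now take $C=H$ and $f(x,y)=\langle F(x),y-x\rangle$, with $F$ monotone, Lipschitz and $F(0)=0$. Then (C1)–(C4) hold, and
$$y_{n+1}=x_n-\lambda_nF(y_n),\qquad\Gamma_n=\langle F(y_{n-1})-F(y_n),\Delta_n\rangle.$$
Fix $\delta\in(0,1)$ and $\lambda>0$. Implied constants in this section depend only on $\delta$. Put $\eta_0=\min\{\frac12,\frac1{2\beta}\}$.

We construct the trajectory first and the operator afterwards. With any sequence $\{x_n\}_{n\ge-1}$ we associate, for $n\ge0$,
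$$y_n=x_n+\beta(x_n-x_{n-1}),\qquad G_n=x_n-x_{n+1},\qquad\Delta_n=y_{n+1}-y_n.$$
Suppose that $x_n\to0$ and that (4) holds. With $G$ from Lemma 2.3, the operator $F=(1+\beta)G/\lambda$ generates these very sequences through (2) with $\lambda_n\equiv\lambda$.

The trajectory has two parts. One consists of slow rotations, which are switched on one after another and raise the residual. Switching them on violates monotonicity slightly. The other part is a small oscillation in a new direction at every step, which repairs the violation.

**Lemma 4.1** *Let $x_n=a_n\mathbf e_n$, where the $\mathbf e_n$ are orthonormal and $a_{n+1}^2\le(1+\eta_0)a_n^2$ for $n\ge0$. For $0\le n<m$,*
$$\|G_n-G_m\|^2\le6(a_n^2+a_m^2),\qquad\langle G_n-G_m,y_n-y_m\rangle\ge\tfrac12(a_n^2+a_m^2).$$
*Moreover, $\langle G_n-G_{n+1},\Delta_{n+1}\rangle\lesssim a_n^2$.*

*Proof* We have $G_n=a_n\mathbf e_n-a_{n+1}\mathbf e_{n+1}$ and $y_n=(1+\beta)a_n\mathbf e_n-\beta a_{n-1}\mathbf e_{n-1}$. Hence $\|G_n\|^2\le3a_n^2$, and
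$$\langle G_n,y_n\rangle=(1+\beta)a_n^2,\qquad\langle G_m,y_n\rangle=0,\qquad\langle G_n,y_m\rangle\le\beta a_{n+1}^2\le(\beta+\tfrac12)a_n^2.$$
This proves the first two claims. The last inner product equals $\beta a_n^2+2(1+2\beta)a_{n+1}^2+(1+\beta)a_{n+2}^2$. □

**Lemma 4.2** *Let $0<\eta\le\eta_0$, let $J>j_0$ be integers with $2^{-j_0}\le\eta$, and put $T=4^J-4^{j_0}$. In a Euclidean space there is a sequence $x_n\to0$ with $\sup_n\|x_n\|\lesssim1$ that satisfies (4) and, for all $n,m\ge0$,*
$$\|G_n-G_m\|^2\lesssim\eta\|y_n-y_m\|^2,\tag{18}$$
$$\langle G_n-G_{n+1},\Delta_{n+1}\rangle\lesssim\eta\big(\|\Delta_n\|^2+\|\Delta_{n+1}\|^2\big),\tag{19}$$
$$\Delta_n\ne0,\qquad\|\Delta_0\|\lesssim\|\Delta_1\|,\qquad\|G_T\|^2\gtrsim4^{-J}(1+\eta)^{J-j_0}.\tag{20}$$

*Proof* We identify $\mathbb C$ with $\mathbb R^2$. For $j_0\le j\le J$, put
$$B=2+2\beta,\qquad\zeta_j=1-\frac1{B+2^j\mathrm i},\qquad\psi_j=1+\beta(1-\zeta_j^{-1}).$$
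Direct computation gives
$$|\zeta_j|\ge\tfrac12,\quad1-|\zeta_j|^2=\frac{2B-1}{B^2+4^j},\quad|1-\zeta_j|\asymp2^{-j},\quad|\psi_j-1|\le\tfrac12,$$
$$\operatorname{Re}\frac{\psi_j}{1-\zeta_j}=B-\beta\operatorname{Re}\zeta_j^{-1}\ge2.\tag{21}$$
We also have
$$|1-\zeta_j^l|\gtrsim2^{-j}\quad\forall l\ge1.\tag{22}$$
Indeed, $2^{-j}\lesssim\arg\zeta_j\le2^{-j}\pi/2$. So for $l\le2^j$ the left side of (22) is at least $\sin(l\arg\zeta_j)\gtrsim2^{-j}$. For $l>2^j$ it is at least $1-|\zeta_j|^l\gtrsim2^{-j}$.

*The rotations.* Let $t_j=4^J-4^j$, so that $0=t_J<\dots<t_{j_0}=T$. Define
$$\rho_J=4^{-J},\qquad\rho_j=\eta\sum_{i>j}\rho_i\quad(j<J),\qquad A_j=2^j\sqrt{\rho_j}.$$
Then $\sum_{i\ge j}\rho_i=4^{-J}(1+\eta)^{J-j}$ and $A_j^2\le2^{j-J}$.

Let $\phi^J_n\equiv1$. For $j<J$, let $\phi_n^j$ be $0$ for $n\le t_{j+1}$, be $1$ for $n\ge t_j$, and be affine in between. The $j$th component of the trajectory is
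$$x_n^j=A_j\phi_n^j\zeta_j^{\,n-t_j}.$$
Let $I_j$ be the indicator function of $[t_{j+1},t_j]$, with $I_J=0$. Since $t_j-t_{j+1}=3\cdot4^j$ and $T-t_j\le4^j$, we have $|x_n^j|\lesssim A_j$ for all $n$, and $|x_n^j|\gtrsim A_j$ for $t_j\le n\le T$. Furthermore,
$$\begin{aligned}G_n^j&=(1-\zeta_j)x_n^j-A_j(\phi^j_{n+1}-\phi^j_n)\zeta_j^{\,n+1-t_j},\\ y_n^j&=\psi_jx_n^j+\beta A_j(\phi^j_n-\phi^j_{n-1})\zeta_j^{\,n-1-t_j}.\end{aligned}\tag{23}$$
In both lines the last term is $O(4^{-j}A_jI_j(n))$.

Put $S(n)=\sum_{j:\,t_j\le n}\rho_j$ for $0\le n\le T$, and $S(n)=0$ for $n>T$. By the definition of $\rho_j$,
$$S(n+1)\le(1+\eta)S(n),\qquad\sum_j\rho_jI_j(n)\le2\eta S(n).\tag{24}$$

*Proof of (4).* Let $0\le n<m$. By (21) and (23),
$$\langle G^j_n-G^j_m,y^j_n-y^j_m\rangle\ge|G^j_n-G^j_m|^2-O\big(\rho_j(I_j(n)+I_j(m))\big).$$
By (24), the error terms sum over $j$ to at most $K_1\eta(S(n)+S(m))$, where $K_1=K_1(\delta)$.

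Add an orthogonal component $x_n^0=a_n\mathbf e_n$, with $a_{-1}=0$ and $a_n^2=4K_1\eta S(n)$ for $n\ge0$. Lemma 4.1 applies by (24). Half of the lower bound in that lemma absorbs the errors. The other half is at least $\frac1{24}\|G_n^0-G_m^0\|^2$. So the full sequence satisfies (4). It is also clear that $\sup_n\|x_n\|\lesssim1$ and $x_n\to0$.

*Separation of the iterates.* We claim that
$$\|y_n-y_m\|^2\gtrsim S(n)+S(m)\qquad(0\le n<m).\tag{25}$$
We may assume $n\le T$. Call $j$ *old* if $j=J$ or $t_j<n$. For such $j$ we have $y_n^j=\psi_jx_n^j$ and $y_m^j=\zeta_j^{m-n}y_n^j$. Thus $|y_n^j-y_m^j|^2\gtrsim\rho_j$ by (22).

If $j'$ is the largest index that is not old, then $\rho_{j'}$ is $\eta$ times the sum of the old $\rho_j$. So $\rho_{j'}$ is controlled too, and we obtain the bound for $S(n)$.

If $m\le T$, then $S(m)\le2S(m-1)$. Any remaining index counted in $S(m-1)$ satisfies $n\le t_{j+1}<t_j<m$. For such an index, $y_n^j=0$ and $|y_m^j|^2\gtrsim A_j^2\ge\rho_j$. This proves (25).

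*Proof of (18)–(20).* By (23),
$$|G_n^j-G_m^j|^2\lesssim4^{-j}\big(|y_n^j-y_m^j|^2+\rho_j(I_j(n)+I_j(m))\big)\qquad(j\ge j_0).$$
With (24), (25) and $2^{-j_0}\le\eta$, this gives
$$\sum_{j\ge j_0}|G_n^j-G_m^j|^2\lesssim\eta^2\|y_n-y_m\|^2.\tag{26}$$
Also $a_n^2+a_m^2\lesssim\eta\|y_n-y_m\|^2$ by (25). Now (18) follows from (26) and Lemma 4.1. In (19), the rotations contribute $O(\eta\|\Delta_n\|\|\Delta_{n+1}\|)$ by (26). The component $0$ contributes $O(a_n^2)=O(\eta\|\Delta_n\|^2)$.

The component $J$ shows that $\Delta_n\ne0$ and $\|\Delta_1\|^2\gtrsim\rho_J$. Only the components $J$, $J-1$ and $0$ contribute to $\Delta_0$, and each has squared norm $O(\rho_J)$. Finally, $G_T^j=(1-\zeta_j)x_T^j$ for every $j\ge j_0$. Hence $\|G_T\|^2\gtrsim\sum_j\rho_j=4^{-J}(1+\eta)^{J-j_0}$. □

**Theorem 4.1** *Let $\delta\in(0,1)$. There are $\kappa_0,c_0>0$, depending only on $\delta$, with the following property. For every $\lambda>0$ and $\kappa\in(0,\kappa_0]$, there are a monotone $24/((1-\delta)\lambda)$-Lipschitz mapping $F:\ell^2\to\ell^2$ with $F(0)=0$, and points $x_0,y_0,y_1$, for which iteration (2) with $\lambda_n\equiv\lambda$ satisfies:*

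(i) *$\lambda^2\|F(y_n)-F(y_m)\|^2\le\kappa\|y_n-y_m\|^2$ for all $n,m\ge0$;*

(ii) *$\lambda\Gamma_n\le\kappa(\|\Delta_{n-1}\|^2+\|\Delta_n\|^2)$ for all $n\ge1$;*

(iii) *$\limsup_{n\to\infty}n^{1/2-c_0\kappa}\|F(y_n)\|=\infty$.*

*Proof* Fix $\eta$ and $j_0$ as in Lemma 4.2. Multiply the sequence belonging to $J$ by $1/J$, and take the orthogonal direct sum over all $J>j_0$. This is a sequence in a copy of $\ell^2$, and it tends to $0$ by dominated convergence.

Inequalities (4), (18) and (19) are homogeneous of degree two and additive, so they pass to the sum. Define $F$ by Lemma 2.3 as explained above. Then (i) and (ii) hold if $\eta$ is a sufficiently small multiple of $\kappa$.

For $T=4^J-4^{j_0}$, (20) gives
$$T\|G_T\|^2\gtrsim J^{-2}(1+\eta)^{J-j_0}.$$
Since $\log_4(1+\eta)\ge\eta/2$, we have $(1+\eta)^J\ge T^{\eta/2}$. Letting $J\to\infty$, we obtain $\limsup_nn^{1/2-\eta/5}\|G_n\|=\infty$. □

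Let $\mathfrak e(\delta,\nu)$ be the supremum of all $t$ such that $\operatorname{res}(y_n)=O(n^{-t})$ for every run of Algorithm 3.1 on every problem satisfying (C1)–(C4).

**Corollary 4.1** *There is $c(\delta)>0$ such that, for all parameters satisfying (7),*
$$0<\frac12-\frac{\nu(1-\delta)^2}{2\delta(3\delta-1)}\le\mathfrak e(\delta,\nu)\le\frac12-c(\delta)\,\nu.$$

*Proof* The first two inequalities follow from Lemma 3.2 and Theorem 3.1. For the last, apply Theorem 4.1 with $\lambda=\lambda_1$ and $\kappa=\min\{\kappa_0,\nu/(4\delta)\}$. By (ii), rule (3) never changes the step size. Since $\nu<2$, we have $\kappa\gtrsim\nu$. □

*Remark 4.1* By Theorem 4.1(i), a polynomial loss occurs for every rule that keeps its initial step $\lambda$ as long as all quotients $\|F(y_n)-F(y_m)\|/\|y_n-y_m\|$ stay below a fixed positive multiple of $1/\lambda$. This holds however small the multiple is, and even if the rule stores the whole history.

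Some rules increase the step size when the observed quotient is small. To treat them, we make the consecutive quotients exactly constant.

**Theorem 4.2** *Let $\delta\in(0,1)$ and $\sigma\in(0,1]$. There is $t<\frac12$ with the following property. For every $\lambda>0$ there are a monotone Lipschitz mapping $F:\ell^2\to\ell^2$ with $F(0)=0$, and points $x_0,y_0,y_1$, for which iteration (2) with $\lambda_n\equiv\lambda$ satisfies*
$$\lambda\|F(y_{n+1})-F(y_n)\|=\sigma\|y_{n+1}-y_n\|>0\quad\forall n\ge0,\qquad\limsup_{n\to\infty}n^t\|F(y_n)\|=\infty.$$

*Proof* Take the direct sum from the proof of Theorem 4.1, with $\eta$ small in terms of $\delta$ and $\sigma$. For $n\ge1$,
$$\Delta_{n+1}-\Delta_n=-(1+\beta)(G_{n+1}-G_n)+\beta(G_n-G_{n-1}).$$
So (18) gives $\|\Delta_{n+1}-\Delta_n\|\lesssim\sqrt\eta\,(\|\Delta_n\|+\|\Delta_{n-1}\|)$. Induction, starting from (20), shows that $\|\Delta_{n+1}\|/\|\Delta_n\|=1+O(\sqrt\eta)$ for all $n\ge1$. Put
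$$R_n=(1-\delta)^2\sigma^2\|\Delta_n\|^2-\|G_{n+1}-G_n\|^2\quad(n\ge1),\qquad R_n=R_1\quad(n<1).$$
By (18), $R_n>0$ for small $\eta$. Moreover, $R_{n+1}/R_n\to1$ uniformly in $n$ as $\eta\to0$.

Add a further orthogonal component $\sqrt{g_n}\,\mathbf e'_n$, with orthonormal $\mathbf e_n'$. The required equality of norms at index $n\ge1$ becomes
$$g_{n+2}+4g_{n+1}+g_n-\sigma^2\big(g_{n+1}+(1+\delta)^2g_n+\delta^2g_{n-1}\big)=R_n.\tag{27}$$
The symbol of this recurrence is
$$\mathcal A(z)=z^2+4z+1-\sigma^2\big(z+(1+\delta)^2+\delta^2z^{-1}\big).$$
For $z=e^{\mathrm i\varphi}$, the imaginary part of $\mathcal A(z)/z$ is $\sigma^2\sin\varphi\,((1+\delta)^2+2\delta^2\cos\varphi)$, which vanishes only at $z=\pm1$. At these two points $\mathcal A(z)/z$ equals $6-2\sigma^2(1+\delta+\delta^2)>0$ and $2+2\delta\sigma^2>0$.

Thus $1/\mathcal A(z)=\sum_{k\in\mathbb Z}\alpha_kz^k$ on the unit circle, with exponentially decaying real coefficients. The sequence $g_n=\sum_k\alpha_kR_{n+k}$ solves (27), and $g_n/R_n\to1/\mathcal A(1)>0$ uniformly in $n$ as $\eta\to0$.

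For small $\eta$ we therefore have $g_n>0$ and $g_{n+1}\le(1+\eta_0)g_n$, and $g_n\to0$ as $n\to\infty$. By Lemma 4.1 the enlarged sequence still satisfies (4), and $\|G_n\|$ has not decreased. Apply Lemma 2.3, shift the indices by one, and take $t=\frac12-\frac\eta5$. □

*Remark 4.2* Write $L_n=\|F(y_n)-F(y_{n-1})\|/\|y_n-y_{n-1}\|$, and let $\rho\ge1$. The rule of [8], and the rule of [3] in the form given in [7], are
$$\lambda_n=\min\Big\{\rho\lambda_{n-1},\frac\sigma{L_n}\Big\}\qquad\text{and}\qquad\lambda_n=\min\Big\{\rho\lambda_{n-1},\frac{\sigma^2}{\lambda_{n-2}L_n^2}\Big\}.$$
In the second rule, $\sigma=1/(2\delta)<1$. If $\sigma\le1$ and the initial steps equal $\lambda$, both rules keep the step $\lambda$ on the trajectory of Theorem 4.2. Here $x_0,y_0,y_1$ are free, as in Algorithm 3.1, whereas [3,7,8] tie $x_0$ to $y_0$ or $y_1$.

## 5 A step size based on three points

Throughout this section, $C=H$ and $F:H\to H$ is monotone and $L$-Lipschitz. The following inequality gives a lower estimate of $L$ that difference quotients cannot provide.

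**Lemma 5.1** *For $x,y,z\in H$, put $p=x-2y+z$, $q=F(x)-2F(y)+F(z)$ and*
$$M=\langle F(y)-F(x),y-x\rangle+\langle F(z)-F(y),z-y\rangle.$$
*Then $\|q\|^2\le L\,(8M+2\|p\|\|q\|)$.*

*Proof* Let $w=q/(4L)$ and $e=F(y+w)-F(y)$, so that $\|e\|\le\|q\|/4$. Adding the monotonicity inequalities for the pairs $(y+w,x)$ and $(y+w,z)$ gives
$$M-\langle q,w\rangle+\langle e,2w-p\rangle\ge0.$$
Hence $\frac{\|q\|^2}{4L}\le M+\frac{\|q\|^2}{8L}+\frac14\|p\|\|q\|$. □

Write $F_n=F(y_n)$ and
$$d_n=F_{n+1}-F_n,\quad M_n=\langle d_n,\Delta_n\rangle\ge0,\quad p_n=\Delta_n-\Delta_{n-1},\quad q_n=d_n-d_{n-1}.$$
For $\delta\in(\frac13,1)$, let $A=1+\frac b4+\frac{(1-b)^2}b$. Note that $Ab\ge\frac45$.

**Algorithm 5.1**

(Step 0) Take $\lambda_1>0$, $x_0,y_0,y_1\in H$, $\delta\in(\frac13,1)$ and $0<\kappa\le1/(16A)$.

(Step 1) For $n=1,2,\dots$, compute $x_n=(1-\delta)y_n+\delta x_{n-1}$, $y_{n+1}=x_n-\lambda_nF_n$ and $F_{n+1}$.

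(Step 2) If
$$\lambda_n\|q_n\|^2\le\kappa\big(8(M_n+M_{n-1})+2\|p_n\|\|q_n\|\big),\tag{28}$$
set $\lambda_{n+1}=\lambda_n$. Otherwise set $\lambda_{n+1}=\lambda_n/2$. Go back to Step 1 with $n+1$.

Each iteration uses one new value of $F$, and no step is rejected.

**Theorem 5.1** *Let $F:H\to H$ be monotone and $L$-Lipschitz, let $F(x^*)=0$, and put $R=\|x_0-x^*\|+\|y_1-x^*\|$. There is a constant $K$, depending only on $\delta,\kappa$ and $\lambda_1L$, such that Algorithm 5.1 satisfies*
$$\|F(y_n)\|\le\frac{KR}{\lambda_1\sqrt n}\quad\forall n\ge1.$$
*Moreover, $\|F(y_n)\|=o(n^{-1/2})$.*

*Proof* Implied constants depend only on $\delta,\kappa,\lambda_1L$. By Lemma 5.1, (28) holds whenever $\lambda_nL\le\kappa$. So the step is halved a bounded number of times, and $\lambda_n\asymp\lambda_1$. Call $n\ge3$ *regular* if $\lambda_{n-2}=\lambda_{n+1}$. The number of other indices is bounded.

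For $n\ge3$, let
$$\Phi_n=\|F_n\|^2+\frac{M_{n-1}}{h_{n-1}}+\frac b8\big(\|d_{n-1}\|^2+\|d_{n-2}\|^2\big).$$
From $s_n=-h_nF_n$, (5) and Lipschitz continuity, we get
$$\Phi_n\asymp\|F_n\|^2+\|F_{n-1}\|^2+\|F_{n-2}\|^2,\qquad\Phi_{n+1}\lesssim\Phi_n,\qquad\Phi_3\lesssim R^2/\lambda_1^2.\tag{29}$$

Let $n$ be regular and $h=h_n$. Then
$$\Delta_n=-h(F_n+\beta d_{n-1}),\qquad p_n=-h\big((1+\beta)d_{n-1}-\beta d_{n-2}\big).$$
The first identity and $d_n=d_{n-1}+q_n$ give
$$\begin{aligned}\|F_{n+1}\|^2-\|F_n\|^2&=-\frac{2M_n}h+\|d_n\|^2-2\beta\langle d_n,d_{n-1}\rangle\\&=-\frac{2M_n}h-b\|d_{n-1}\|^2+(1-b)\langle d_{n-1},q_n\rangle+\|q_n\|^2.\end{aligned}$$
Now use
$$(1-b)\langle d_{n-1},q_n\rangle\le\tfrac b4\|d_{n-1}\|^2+\tfrac{(1-b)^2}b\|q_n\|^2,\qquad\|d_n\|^2\le2\|d_{n-1}\|^2+2\|q_n\|^2.$$
We obtain
$$\Phi_{n+1}-\Phi_n\le-\frac{M_n+M_{n-1}}h-\frac b2\|d_{n-1}\|^2-\frac b8\|d_{n-2}\|^2+A\|q_n\|^2.$$
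Since $n$ is regular, (28) holds. With the formula for $p_n$ and Young's inequality, it implies
$$\|q_n\|^2\le16\kappa\,\frac{M_n+M_{n-1}}h+8\kappa^2\big(\|d_{n-1}\|^2+\|d_{n-2}\|^2\big).$$
As $16\kappa A\le1$ and $8\kappa^2A\le1/(32A)\le b/8$, we conclude that
$$\Phi_{n+1}\le\Phi_n-\tfrac b4\|d_{n-1}\|^2$$
at every regular index. Using (29) at the remaining indices gives
$$\Phi_n\lesssim\Phi_k\quad(3\le k\le n),\qquad\sum_{n\ge1}\|d_n\|^2\lesssim R^2/\lambda_1^2.\tag{30}$$
Except at boundedly many indices, $\|s_n-s_{n-1}\|=h_n\|d_{n-1}\|$. Hence
$$\sup_n\|s_n\|^2+\sum_{n\ge1}\|s_n-s_{n-1}\|^2\lesssim R^2.$$

Monotonicity gives $\langle s_n,y_n-x^*\rangle\le0$, so (6) yields
$$\|x_{n+1}-x^*\|^2+(\beta-1)\|s_n\|^2+\beta\|s_{n-1}\|^2\le\|x_n-x^*\|^2+\beta\|s_n-s_{n-1}\|^2.$$
Summing over $n$ and using $b=2\beta-1>0$, we get $\sum_n\|s_n\|^2\lesssim R^2$. Therefore $\sum_n\Phi_n\lesssim R^2/\lambda_1^2$.

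By (30), $n\Phi_n\lesssim\sum_{k\ge n/2}\Phi_k$ for $n\ge6$. Smaller $n$ are covered by (29). Both assertions follow. □

## 6 Conclusions

On solvable monotone Lipschitz-type equilibrium problems, the last iterate of the self-adaptive golden ratio method converges polynomially. For fixed $\delta$, its worst-case exponent falls short of $\frac12$ by an amount of the order of the tolerance of the step size test. For unconstrained equations, the loss comes from the way the Lipschitz constant is estimated: difference quotients can miss an oscillation that second differences detect.

We have not determined the exact value of $\mathfrak e(\delta,\nu)$. Our asymptotic counterexamples are infinite dimensional, and Theorem 5.1 is limited to unconstrained equations. It remains open whether a test like (28) works in the presence of constraints.

## References

1. Blum, E., Oettli, W.: From optimization and variational inequalities to equilibrium problems. Math. Stud. **63**, 123–145 (1994)
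2. Quoc, T.D., Muu, L.D., Hien, N.V.: Extragradient algorithms extended to equilibrium problems. Optimization **57**, 749–776 (2008)
3. Malitsky, Y.: Golden ratio algorithms for variational inequalities. Math. Program. **184**, 383–410 (2020)
4. Vinh, N.T.: Golden ratio algorithms for solving equilibrium problems in Hilbert spaces. arXiv:1804.01829
5. Yang, J., Liu, H.: A self-adaptive method for pseudomonotone equilibrium problems and variational inequalities. Comput. Optim. Appl. **75**, 423–440 (2020)
6. Hieu, D.V., Strodiot, J.J., Muu, L.D.: Modified golden ratio algorithms for solving equilibrium problems. arXiv:1907.04013
7. Alacaoglu, A., Böhm, A., Malitsky, Y.: Beyond the golden ratio for variational inequality algorithms. J. Mach. Learn. Res. **24** (2023). arXiv:2212.13955
8. Soe, S., Tam, M.K., Vetrivel, V.: GRAAL for variational inequalities revisited: sharp parameter range and adaptive step sizes. arXiv:2610.34975
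9. Gorbunov, E., Loizou, N., Gidel, G.: Extragradient method: O(1/K) last-iterate convergence for monotone variational inequalities and connections with cocoercivity. In: AISTATS (2022)
10. Cai, Y., Oikonomou, A., Zheng, W.: Finite-time last-iterate convergence for learning in multi-player games. In: NeurIPS (2022)
11. Gorbunov, E., Taylor, A., Gidel, G.: Last-iterate convergence of optimistic gradient method for monotone variational inequalities. In: NeurIPS (2022)
12. Golowich, N., Pattathil, S., Daskalakis, C., Ozdaglar, A.: Last iterate is slower than averaged iterate in smooth convex-concave saddle point problems. In: COLT (2020). arXiv:2002.00057
13. Shen, L., Kılınç-Karzan, F.: Parameter-free non-ergodic extragradient algorithms for solving monotone variational inequalities. arXiv:2604.07662
14. Zamani, M., Glineur, F.: Exact convergence rate of the last iterate in subgradient methods. arXiv:2307.11134
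15. Attia, A., Schliserman, M., Sherman, U., Koren, T.: Fast last-iterate convergence of SGD in the smooth interpolation regime. arXiv:2507.11274
16. Whittaker, E.T.: On a new method of graduation. Proc. Edinb. Math. Soc. **41**, 63–75 (1923)
17. Ryu, E.K., Taylor, A.B., Bergeling, C., Giselsson, P.: Operator splitting performance estimation: tight contraction factors and optimal parameter selection. SIAM J. Optim. **30**, 2251–2271 (2020)
18. Rubbens, A., Hendrickx, J.M.: A constructive approach to strengthen algebraic descriptions of function and operator classes. Preprint (2025)
19. Bauschke, H.H., Combettes, P.L.: Convex Analysis and Monotone Operator Theory in Hilbert Spaces, 2nd edn. Springer, Cham (2017)
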